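# Contacts versus broadcasts in vehicular parking games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kokolaki, Karaliopoulos and Stavrakakis asked how prices and information can bring drivers close to the optimal assignment of scarce on-street parking spots. We determine how much information this takes. Among $N$ registered drivers, a random fraction $p$ seek one of about $rN$ spots, where $0<r<p<1$ are fixed. Each driver learns whether $d$ non-adaptively chosen contacts are active, and hears $b$ bits from an operator who sees everything. When $dI+2b\ln2$ stays below $\ln N$ by a constant factor, the least possible expected number of cruising drivers and wasted spots is $N^{1/2+o(1)}e^{-dI/2}2^{-b}$. When it stays above by a constant factor, that number tends to zero. Here $I$ is an explicit relative entropy, and exact knowledge of the demand raises it if and only if $r>p/2$. The lower bound holds for all strategies. It is matched by pure Bayesian Nash equilibria under a suitable small fee differential. With arbitrary demand and no broadcast, the best guarantee is $\Theta(N/\sqrt{d+1})$, for $d$ up to a small multiple of $N$.

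**Keywords:** Parking games, vehicular networks, local information, lower bounds, anti-concentration

## 1. Introduction

Agents who compete for a scarce service can learn about each other in two ways. A provider may broadcast to all of them, or each may gather a few facts from her peers. Parking assistance systems use both channels.

Kokolaki, Karaliopoulos and Stavrakakis [1] model the parking decision as a choice between cheap public spots and an expensive private lot. They analyze it under complete, probabilistic and strictly incomplete knowledge of the demand. Their benchmark is a central entity that sends exactly as many drivers to the street as it can hold. They show that pricing narrows the gap to this benchmark. They also find a *less-is-more* effect, in which uninformed drivers compete at the right average rate for one particular demand level. Opportunistic exchanges between vehicles motivate their work but are not part of their games.

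We ask how far these conclusions can be improved when such exchanges are added. How many other drivers must each driver know about before the central entity becomes unnecessary? How many contacts is one broadcast bit worth? Does it help to know the total demand?

A simple design splits the drivers into platoons with quotas. It errs when a platoon has too few active members. One might hope to do much better with overlapping contact sets, where some drivers cancel the errors of others. Our main result is that, for random demand and non-adaptive contacts, no design improves on the error exponent of platoons. The proof rests on a short inclusion–exclusion formula for sums of local functions.

Section 2 defines the game and shows how prices turn good protocols into equilibria. Section 3 gives the trade-off under complete knowledge of the demand, and Section 4 treats the two incomplete-information variants. Section 5 evaluates the exponents, Section 6 reviews earlier work, and Section 7 discusses the assumptions. The longer proofs are in the Appendix.

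## 2. The parking game with contacts and broadcasts

There are $N$ registered drivers and $R$ public spots. Driver $i$ has type $\theta_i=1$ if she is *active*, that is, looking for a spot, and $\theta_i=0$ otherwise. The demand is $K=\sum_i\theta_i$.

Costs are as in [1]. An active driver either pays $\beta>1$ for private parking or competes for a public spot. If $X$ drivers compete, a uniformly chosen $\min(X,R)$ of them pay $1$. The others pay $\gamma=\beta+\delta$, where $\delta>0$ is the cruising cost. The break-even number of competitors is $\sigma_0=R(\gamma-1)/\delta$.

**Definition 2.1.** A *$(d,M)$-scheme* consists of:

- a broadcast message $m(\theta)\in\{1,\dots,M\}$, which carries $b=\log_2M$ bits;
- for each driver $i$, a set $V_i$ of at most $d$ other drivers, her *contacts*;
- actions $a_i=\theta_i\,g_i(m,\theta_{V_i})\in\{0,1\}$, where $a_i=1$ means that $i$ competes.

All three may be randomized jointly, independently of $\theta$.

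The optimal assignment has $T=\min(K,R)$ competitors. With $X=\sum_i a_i$, the social cost exceeds the optimum by
$$(\beta-1)(T-X)_++\delta(X-T)_+ .$$
We call $\mathbb E|X-T|$ the *mismatch*. It counts wasted spots and cruising drivers. At fixed prices it equals the expected excess cost up to constant factors, and it also allows comparison across prices.

Our lower bounds apply to all schemes, and hence to all equilibria at all prices. For upper bounds, the next lemma supplies the incentives.

**Lemma 2.1.** *Fix a prior on $\theta$ and $\delta>0$. Suppose a deterministic scheme has $\mathbb E(X-T)^2\le z^2$. Put $\omega=\lfloor z\rfloor+\frac12$ and $\beta=1+\delta\omega/R$. Then the game with the same contacts and broadcast has a pure Bayesian Nash equilibrium with mismatch at most $9zN/R$.*

*Proof.* Here $\sigma_0=R+\omega$. Relative to private parking, each of $k$ competitors saves $\varphi(k)=\delta(\sigma_0/\max(k,R)-1)$ in expectation. Thus $\Phi(X)=\sum_{k=1}^X\varphi(k)$ is an exact potential [2], and a pure strategy profile maximizing $\mathbb E\Phi(X)$ is an equilibrium. It minimizes $\mathbb E\psi$, where $\psi=(R/\delta)(\Phi(T)-\Phi(X))$. With $y=X-T$,
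$$\psi=\omega|y|\quad(y\le0),\qquad \psi=\sum_{l=1}^{y}(l-\omega)\frac{R}{R+l}\quad(y>0).$$
Terms with $l\ge2\omega$ are at least $\omega R/N$. There are at most $2\omega$ other terms, each at least $-\omega$. Hence
$$\frac RN\,\omega|y|-4\omega^2\le\psi\le\omega|y|+y^2 .$$
If $z\ge1$, the given scheme has $\mathbb E\psi\le\omega z+z^2$, and $z/2\le\omega\le3z/2$. The minimizer therefore has $\mathbb E|y|\le9zN/R$.

If $z<1$, then $2\omega=1$ and the term $-4\omega^2$ can be dropped. Since $y$ is an integer, the given scheme has $\mathbb E\psi\le3z^2/2$. The minimizer therefore has $\mathbb E|y|\le3z^2N/R$. ∎

**Notation:** From now on $0<r<p<1$ are fixed, $R=rN+O(1)$, and $N$ is sufficiently large. The positive constants $c,C$ may change from line to line and do not depend on $N$, $d$ or $M$. Under $\mathbb P_t$ the types are independent with mean $t$. We write
$$D(t)=t\ln\frac tp+(1-t)\ln\frac{1-t}{1-p},\qquad \varepsilon_d=(d+2)^{2/3}\ln(d+2).$$
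The function $D$ decreases on $(0,p]$, and $\varepsilon_d=o(d)$.

## 3. Complete knowledge of parking demand

In this section the demand $K=\lfloor pN\rfloor$ is common knowledge, and the active set is a uniformly random $K$-subset. Drivers know how many rivals they have, but not who they are.

### 3.1 Platoon strategies and their optimality

**Construction:** Split the drivers into platoons of $d+1$ mutual contacts. Each platoon can send about $r(d+1)$ active members to the street. It falls short with probability about $e^{-dD(r)}$. Since $K$ is known, a platoon can instead *withhold* about $(p-r)(d+1)$ active members and send the rest. This fails with probability about $e^{-dD(p-r)}$. In both cases, the operator can use the broadcast to adjust the quotas.

**Limits:** Ruling out better designs requires a bound on cancellation between drivers.

**Lemma 3.1.** *Fix $a\ge1$ and $t_0\in(0,p)$, and let $d\ge2$. Let $F$ be a sum of at most $d^a$ real functions, each depending on at most $d$ types. If $\mathbb P_t(F\ne0)\ge d^{-a}$ for some $t\in[t_0,p]$, then*
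$$\mathbb P_p(F\ne0)\ge e^{-dD(t)-C\varepsilon_d},\qquad C=C(a,t_0,p).$$

*Proof.* See Appendix A. ∎

A degree bound alone would not give this exponent. On $n$ variables, the polynomial $\prod_{tn\le k\le n}(\sum_i\theta_i-k)$ has degree about $(1-t)n$. It is nonzero with probability about $1/2$ under $\mathbb P_t$, but at most $e^{-nD(t)}$ under $\mathbb P_p$.

**Theorem 3.1.** *Under complete knowledge of the demand, let*
$$I=D(\min(r,p-r)),\qquad s=\frac{\sqrt{Ne^{-dI}}}{M}.$$

*(a) Every $(d,M)$-scheme satisfies, for all $u\ge0$,*
$$\mathbb P(|X-T|\le u)\le(u+1)\,e^{C\varepsilon_d}/s .$$
*In particular, its mismatch is at least $\frac14e^{-C\varepsilon_d}s-\frac12$.*

*(b) Suppose that $dI\le\ln N$ and $M\le N$, or that $dI\le(\ln N)^2$ and $M=1$. Then a deterministic platoon scheme has $\mathbb E(X-T)^2\le C(d+1)^2s^2$.*

*(c) With the contacts and broadcast of (b), for every $\delta>0$ there is a fee $\beta>1$ under which some pure Bayesian Nash equilibrium has mismatch at most $C(d+1)s$.*

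*Proof.* The probability bound is proved in Appendix B. For the mismatch bound, take $u+1=\frac12e^{-C\varepsilon_d}s$; if this is below $1$, the bound is trivial. Part (b) is proved in Appendix C, and (c) follows from Lemma 2.1. ∎

**Corollary 3.1.** *Let $d=(x+o(1))\ln N/I$ and $b=(y+o(1))\frac12\log_2N$, with $x,y\ge0$ fixed. The least mismatch is*
$$N^{(1-x-y)/2+o(1)}\ \text{ if }x+y<1,\qquad o(1)\ \text{ if }x+y>1 .$$
*The same holds if only equilibria are allowed and the fee $\beta$ may be chosen.*

*Proof.* We have $s=N^{(1-x-y)/2+o(1)}$ and $e^{C\varepsilon_d}=N^{o(1)}$. If $x+y>1$, discard contacts or messages to enter the range of (b) while keeping $s\le N^{-c}$. ∎

### 3.2 Reaching the pure equilibria

For $K>\sigma_0$, the pure equilibria found in [1, Theorem 3.1] have $\lfloor\sigma_0\rfloor$ competitors, or $\sigma_0-1$ as well when $\sigma_0$ is an integer. That paper regards asymmetric equilibria as hard to realize. We can now measure the difficulty.

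**Corollary 3.2.** *Fix $\beta,\gamma$ with $r_0=r(\gamma-1)/\delta<p$, fix $\eta>0$, and put $d^*=\ln N/D(\min(r_0,p-r_0))$. Suppose there is no broadcast. If $d\le(1-\eta)d^*$, every scheme produces a pure Nash equilibrium of the game among the $K$ active drivers with probability $o(1)$. If $d\ge(1+\eta)d^*$, some scheme does so with probability $1-o(1)$.*

*Proof.* Parts (a) and (b) use $R$ only as a target for $X$. Apply them to the target $\lfloor\sigma_0\rfloor=r_0N+O(1)$, with $u=1$ in (a). ∎

## 4. Incomplete knowledge of parking demand

### 4.1 Probabilistic knowledge

In the Bayesian game, each driver is active independently with probability $p$.

**Theorem 4.1.** *In the Bayesian game, Theorem 3.1 and Corollary 3.1 hold with $I=D(r)$.*

*Proof.* Appendices B and C cover this prior too, and the remaining deductions are unchanged. ∎

Thus knowing the demand improves the exponent exactly when $r>p/2$, that is, when the street can hold more than half of the active drivers.

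Drivers might also choose contacts *adaptively*, each one depending on the earlier answers. Without a broadcast, bounded mismatch still needs $d=\Omega(\log N)$, although we do not obtain the sharp constant.

**Proposition 4.1.** *In the Bayesian game with $d$ adaptive contacts and no broadcast, the mismatch is at least $C^{-(d+1)}\sqrt N-o(1)$.*

*Proof.* Fix the randomness and put $F=X-R$. Each $a_i$ is a sum of at most $2^d$ indicators, each involving at most $d+1$ types. So $F$ has degree at most $d+1$ and at most $N2^{2d+1}$ nonzero coefficients in the orthonormal product basis for $\mathbb P_p$. At $\theta=0$, the corresponding basis functions have absolute value at most $C^{d+1}$, while $F=-R$. Cauchy–Schwarz gives $R^2\le NC^{d+1}\|F\|_2^2$.

Polynomials of degree $k$ satisfy $\|F\|_2\le C(p)^k\|F\|_1$ [3, Chapter 10]. Finally, $\mathbb E|R-T|=o(1)$. ∎

### 4.2 Strictly incomplete information

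In the pre-Bayesian game $\theta$ is arbitrary. The *worst-case mismatch* is the maximum over $\theta$ of $\mathbb E|X-T|$, the expectation being over the scheme's randomness. The less-is-more effect of [1] concerns one demand level. Serving all levels with mismatch $O(\sqrt N)$ and no broadcast turns out to require linearly many contacts.

**Theorem 4.2.** *For $d\le cN$ and no broadcast, the least worst-case mismatch is $\Theta(N/\sqrt{d+1})$. The lower bound also holds for adaptive contacts.*

*Proof.* For the upper bound, partition the drivers at random into $\lceil N/(d+1)\rceil$ platoons of sizes $n_g\le d+1$. Platoon $g$, with $K_g$ active members, sends $\min(K_g,\lfloor rn_g\rfloor)$ of them. The count $K_g$ is hypergeometric, with variance at most $n_g$. So the number sent differs from $n_g\min(K/N,r)$ by at most $\sqrt{d+1}+1$ in expectation. Now sum over platoons.

For the lower bound, let a scheme have worst-case mismatch $\mu$. Put $\zeta=\mu/N+N^{-1/2}$ and $\xi=(d+1)^{-1/2}$. We may assume that every driver observes exactly $d$ others. Then $\mathbb E_t(K-X)=NtA(t)$, where
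$$A(t)=\sum_{k=0}^dc_kt^k(1-t)^{d-k},\qquad c_k\ge0 .$$
Since $K-T=(K-R)_+$, we have $|tA(t)-(t-r)|\le\zeta$ for $t\ge r$.

Set $t_2=r+(1-r)\xi/2$, $B=\sqrt{rt_2}+\sqrt{(1-r)(1-t_2)}$ and $t_1=\sqrt{rt_2}/B$. Then $\max(r,1-C\xi^2)\le B\le1$, so $B^{-2d}\le C$ and $t_1\ge r+c\xi$. Cauchy–Schwarz gives $A(t_1)^2\le B^{-2d}A(r)A(t_2)$. Therefore
$$(c\xi-\zeta)_+^2\le C\zeta(\xi+\zeta).$$
This forces $\zeta\ge c'\xi$ for a constant $c'>0$. Hence $\mu\ge c'N/\sqrt{d+1}-\sqrt N$, which suffices for $d\le cN$. ∎

## 5. Numerical results

By Corollary 3.1, about $\ln N/I$ contacts replace the central entity, and one broadcast bit is worth $2\ln2/I$ contacts. The table evaluates these expressions for $N=500$, with capacities and activity levels taken from [1]. They are leading-order values, not guarantees at this population size.

| $R$ | $p$ | Knowledge of demand | $I$ | $\ln N/I$ | Contacts per bit |
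|---|---|---|---|---|---|
| 50 | 0.5 | either | 0.368 | 16.9 | 3.8 |
| 50 | 0.7 | either | 0.794 | 7.8 | 1.7 |
| 160 | 0.7 | either | 0.306 | 20.3 | 4.5 |
| 160 | 0.5 | probabilistic | 0.066 | 93.8 | 20.9 |
| 160 | 0.5 | complete | 0.222 | 28.0 | 6.3 |

Heavier demand makes contacts more effective, because platoons seldom miss their quotas. In the last two rows, where supply is closer to demand, knowing the demand cuts the threshold by a factor of more than three.

## 6. Related work

The parking games of [1] build on the resource selection games of Ashlagi, Monderer and Tennenholtz [4], who showed that ignorance of the number of players can help. Alon, Meir and Tennenholtz [5] pursue that theme. Griesbach et al. [6] optimize public signals about demand in nonatomic congestion games. Those models do not let players observe one another.

The closest models come from distributed computing. Papadimitriou and Yannakakis [7] study how load balancing depends on which inputs each agent sees. Cummings et al. [8] introduce coordination complexity, the number of bits an informed center must broadcast to induce a near-optimal solution. Definition 2.1 combines these two resources.

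The closest proofs concern local sampling of strings of fixed Hamming weight. Viola [9] proves logarithmic locality bounds under a restriction on the input length. Kane, Ostuni and Wu [10] remove that restriction for constant or very slowly growing locality. From this line we borrow the plan of Appendix B: fix popular inputs, extract independent neighborhoods, and apply Erdős's anti-concentration inequality [11]. Our problem differs in that the selected set need not be uniform, but must lie inside the active set. The sharp exponent comes from Lemma 3.1.

Goaoc et al. [12] give quasi-polynomial inclusion–exclusion formulas for set systems with small Venn diagrams. Lemma A.1 instead gains brevity by allowing slightly larger sets. Its recursion adapts the shrinking of candidates in Yannakakis's clique versus independent set protocol [13]. The codebook of Appendix C follows Pierce's quantization argument [14]. To our knowledge, Lemma 3.1 and the matching trade-offs are new.

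## 7. Conclusions - Discussion

With only the information considered in [1], which is the case $d=0$, $M=1$, no prices and no strategies bring the mismatch below order $\sqrt N$ in our two random-demand models. Each additional contact reduces it by a factor of $e^{I/2}$ to leading order, and each broadcast bit by a factor of two. Two assumptions deserve comment.

**Choice of contacts:** The sharp exponents require contacts chosen independently of the types. Relaying is covered if $V_i$ contains every driver whose type can reach $i$. Whether adaptive contacts improve the exponent remains open.

**Incentives:** The matching equilibria use a fee differential that vanishes as $N$ grows, in line with the pricing advice of [1]. We prove that a good equilibrium exists, not that every equilibrium is good. At arbitrary fixed prices, and in Theorem 4.2, the mismatch upper bounds assume that drivers follow the protocol. The lower bounds need no behavioral assumption.

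## References

[1] E. Kokolaki, M. Karaliopoulos, I. Stavrakakis. Leveraging information in vehicular parking games. arXiv:1207.5747, 2012.

[2] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.

[3] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[4] I. Ashlagi, D. Monderer, M. Tennenholtz. Resource selection games with unknown number of players. *AAMAS*, 2006.

[5] N. Alon, R. Meir, M. Tennenholtz. The value of ignorance about the number of players. *AAAI Late-Breaking Developments*, 2013.

[6] S. Griesbach, M. Hoefer, M. Klimm, T. Koglin. Information design for congestion games with unknown demand. arXiv:2310.08314, 2023.

[7] C. Papadimitriou, M. Yannakakis. On the value of information in distributed decision-making. *PODC*, 1991.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. *ITCS*, 2016.

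[9] E. Viola. The complexity of distributions. *SIAM J. Comput.*, 2012.

[10] D. Kane, A. Ostuni, K. Wu. Locality bounds for sampling Hamming slices. arXiv:2402.14278, 2024.

[11] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

[12] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer. Simplifying inclusion–exclusion formulas. arXiv:1207.2591, 2012.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[14] J. Pierce. Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inf. Theory*, 1970.

## Appendix A. Proof of Lemma 3.1

**Lemma A.1.** *Let $A_1,\dots,A_L$ be subsets of size at most $d$ of an $n$-element set $\Omega$, and let $0<\eta<1$. There is a list of at most $(2n+1)^{(\ln L)/\eta}$ sets $U$, each of size at most $d/(1-\eta)$, with signs $c_U=\pm1$, such that*
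$$F(\theta)=\sum_Uc_U\,F(\theta_U,\theta'_{\Omega\setminus U})\qquad\text{for all }\theta,\theta'\in\{0,1\}^\Omega \tag{1}$$
*whenever $F=\sum_jf_j$ and each $f_j$ depends only on the coordinates in $A_j$.*

*Proof.* For $S\subseteq\Omega$ put $e_U(S)=\mathbf 1[S\subseteq U]$, so that $e_Ue_{U'}=e_{U\cap U'}$. For each subfamily $\mathcal C$ of the $A_j$, we construct a signed sum $Q_{\mathcal C}$ of such functions that equals $1$ on every subset of a member of $\mathcal C$. Put $Q_\emptyset=0$.

For nonempty $\mathcal C$, let $H$ be the set of elements lying in more than $(1-\eta)|\mathcal C|$ members. Counting incidences gives $|H|\le d/(1-\eta)$. List the other elements as $v_1,\dots,v_k$. Let $\Omega_j=\Omega\setminus\{v_1,\dots,v_j\}$, and let $\mathcal C_j$ consist of the members that contain $v_j$. Define
$$Q_{\mathcal C}=e_H+\sum_{j=1}^k(e_{\Omega_{j-1}}-e_{\Omega_j})\,Q_{\mathcal C_j}.$$
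The $j$th bracket indicates that $v_j$ is the first listed element in $S$. If $S\subseteq H$, only $e_H$ contributes. Otherwise exactly one bracket is nonzero, and any member containing $S$ lies in the corresponding $\mathcal C_j$. The required property follows by induction.

Since $|\mathcal C_j|\le(1-\eta)|\mathcal C|$, nonempty families occur only down to depth $(\ln L)/\eta$. Expanding the sum for the whole family gives $\sum_Uc_Ue_U$, with at most $\sum_{h\le(\ln L)/\eta}(2n)^h\le(2n+1)^{(\ln L)/\eta}$ terms. Each $U$ lies inside one of the sets $H$.

Now fix $\theta,\theta'$. By Möbius inversion, write $F(\theta_U,\theta'_{\Omega\setminus U})=\sum_{S\subseteq U}\hat F(S)$ for all $U$. The coefficient $\hat F(S)$ vanishes unless $S$ lies in some $A_j$. So the right side of (1) equals $\sum_S\hat F(S)=F(\theta)$. ∎

To prove Lemma 3.1, apply Lemma A.1 with $L\le d^a$, $n\le d^{a+1}$ and $\eta=d^{-1/3}/2$. The list has $W\le\exp(Cd^{1/3}\ln^2d)$ sets, each of size at most $d+d^{2/3}\le2d$.

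Draw $\theta\sim\mathbb P_t$ and $\theta'\sim\mathbb P_p$ independently. By (1), there is a $U$ for which the hybrid $z=(\theta_U,\theta'_{\Omega\setminus U})$ has $F(z)\ne0$ with probability at least $\pi=d^{-a}/W$. The density of $z$ with respect to $\mathbb P_p$ is
$$\exp\Big(|U|D(t)+\lambda\Big(t|U|-\sum_{v\in U}z_v\Big)\Big),\qquad\lambda=\ln\frac{p(1-t)}{t(1-p)}\in[0,C].$$
By Hoeffding's inequality, $t|U|-\sum_{v\in U}z_v\le\sqrt{d\ln(2/\pi)}\le C\varepsilon_d$ except with probability $\pi/2$. Hence
$$\pi/2\le e^{dD(t)+C\varepsilon_d}\,\mathbb P_p(F\ne0).$$
Since $\ln(2/\pi)\le C\varepsilon_d$, the lemma follows. ∎

## Appendix B. Lower bounds of Theorems 3.1 and 4.1

We may assume $d\ge2$, at the cost of changing constants. We may also assume $d=O(\log N)$, since otherwise $s\le1$. Put $\tau=\min(r,p-r)/(8d)$.

Fix the scheme's randomness and one message $m$. The rules $a_i=\theta_ig_i(m,\theta_{V_i})$ then define $X$ on all of $\{0,1\}^N$. We show that for every integer $k$ with $|k-rN|\le\tau N$,
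$$\mathbb P_p(X=k)\le e^{C\varepsilon_d}\big(Ne^{-dD(r)}\big)^{-1/2}, \tag{2}$$
$$\mathbb P_p(X=k,\ K=\lfloor pN\rfloor)\le e^{C\varepsilon_d}N^{-1/2}\big(Ne^{-dD(\min(r,p-r))}\big)^{-1/2}. \tag{3}$$

These bounds imply part (a). For $u>\tau N/2$ that part is trivial, because $s\le\sqrt N$. Otherwise, sum over the $M$ messages and the at most $2u+1$ values of $k$ within $u$ of $R$. In the Bayesian game, add $\mathbb P(T\ne R)\le C/N$. Under complete knowledge, divide by $\mathbb P_p(K=\lfloor pN\rfloor)\ge c/\sqrt N$.

**Step 1: Fixing popular drivers.** At most $\tau N$ drivers belong to more than $d/\tau$ contact sets. Condition on arbitrary values of their types, and let $J$ be the set of the other drivers. Probabilities now refer to the types in $J$.

The action $a_i$ depends only on $W_i=(\{i\}\cup V_i)\cap J$. Each $v\in J$ lies in at most $L=\lfloor d/\tau\rfloor+1\le d^C$ of these sets. Hence $\operatorname{Var}X\le N(d+1)L$.

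Let $h(t)=\mathbb E_tX$. Inactive drivers cannot compete, so $0\le h(t)\le(t+\tau)N$. If $|h(p)-rN|>2\tau N$, Chebyshev's inequality gives $\mathbb P_p(X=k)\le d^C/N$, which implies both (2) and (3). So assume $|h(p)-rN|\le2\tau N$.

**Step 2: The effect of one driver is not constant.** For $v\in J$ let $\partial_v=X|_{\theta_v=1}-X|_{\theta_v=0}$. This is an integer in $[-L,L]$, and it is a sum of at most $L$ functions of at most $d$ types each.

Fix an integer $\alpha\in[-L,L]$. Let $\rho=r$ if $\alpha\le0$, and $\rho=p-r$ if $\alpha\ge1$. We claim that at least $N/d^C$ drivers satisfy
$$\mathbb P_p(\partial_v\ne\alpha)\ge e^{-dD(\rho)-C\varepsilon_d}. \tag{4}$$

Put $h_\alpha(t)=h(t)-\alpha t|J|$ and $t'=\rho-4\tau\ge3\rho/4$. If $\alpha\le0$, then
$$h_\alpha(p)-h_\alpha(t')\ge(r-2\tau)N-(r-3\tau)N=\tau N .$$
If $\alpha\ge1$, then
$$h_\alpha(p)-h_\alpha(t')\le(r+2\tau)N-(r+4\tau)(1-\tau)N\le-\tau N .$$
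In both cases, some $t\in[t',p]$ has $|h_\alpha'(t)|\ge\tau N$.

Now $h'_\alpha(t)=\sum_{v\in J}\mathbb E_t(\partial_v-\alpha)$ and $|\partial_v-\alpha|\le2L$. So at least $\tau N/(4L)$ drivers have $\mathbb P_t(\partial_v\ne\alpha)\ge\tau/(4L)$. Lemma 3.1 applied to $\partial_v-\alpha$ gives (4), because $D(t)\le D(t')\le D(\rho)+C/d$.

**Step 3: Independent drivers.** For (2), take $\alpha=0$. For (3), use the pigeonhole principle to choose $\alpha$ so that at least $|J|/(2L+1)$ drivers satisfy
$$\mathbb P_p(\partial_v=\alpha)\ge1/(2L+1). \tag{5}$$

Let $S_v$ be the union of the sets $W_i$ that contain $v$. Then $|S_v|\le(d+1)L$, and $w\in S_v$ if and only if $v\in S_w$. So each $S_v$ meets at most $(d+1)^2L^2$ of the sets $S_w$.

Greedily choose a set $B_1$ of drivers satisfying (4). For (3), alternate these choices with choices of a set $B_2$ satisfying (5); for (2), let $B_2=\emptyset$. We can keep all the chosen sets $S_v$ pairwise disjoint and still obtain at least $N/d^C$ drivers of each required kind.

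No $W_i$ contains two members of $B=B_1\cup B_2$. Therefore
$$X=X_0+\sum_{v\in B}\theta_v\partial_v ,$$
where $X_0$ and these $\partial_v$ depend only on types outside $B$. The $\partial_v$, $v\in B$, are independent.

**Step 4: Anti-concentration.** Generate each $\theta_v$, $v\in B$, as a fair coin with probability $2\min(p,1-p)$, and as its likelier value otherwise. Let $Z_1$ count the fair coins in $B_1$ with $\partial_v\ne\alpha$. Let $Z_2$ count those in $B_2$ with $\partial_v=\alpha$. The two counts are independent. Reveal everything except the outcomes of the counted coins.

Erdős's inequality [11] states that a sum of $Z$ fair coins with nonzero real weights takes any given value with probability at most $2^{-Z}\binom{Z}{\lfloor Z/2\rfloor}\le(Z+1)^{-1/2}$.

Up to a constant, $X-\alpha K$ is such a sum of the first $Z_1$ coins alone. Once these are revealed, $K$ is a constant plus the sum of the other $Z_2$ coins. So the left side of (2) is at most $\mathbb E(Z_1+1)^{-1/2}$, and that of (3) is at most
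$$\mathbb E(Z_1+1)^{-1/2}\cdot\mathbb E(Z_2+1)^{-1/2}.$$
If $Z$ stochastically dominates $\mathrm{Bin}(n,q)$, then $\mathbb E(Z+1)^{-1/2}\le(\mathbb E\frac1{Z+1})^{1/2}\le(nq)^{-1/2}$. Inserting (4) and (5) proves (2) and (3). ∎

## Appendix C. Upper bounds of Theorems 3.1 and 4.1

Let $\rho\in\{r,p-r\}$, let $R'=\rho N+O(1)$ be an integer, and put $n=d+1$ and $\Lambda=Ne^{-dD(\rho)}$. We select $Y$ active drivers so that
$$\mathbb E(Y-R')^2\le Cn^2\Lambda/M^2. \tag{6}$$
For $\rho=r$, take $R'=R$ and let the selected drivers compete; then $|X-T|\le|Y-R'|$. Under complete knowledge with $r>p/2$, take $\rho=p-r$ and $R'=K-R$, and let the unselected active drivers compete; then $|X-T|=|Y-R'|$. So (6) gives part (b).

**Quotas.** Form $G=\lfloor N/n\rfloor$ platoons of size $n$. The remaining drivers are never selected. For $0\le j\le nG$, deal $j$ units of quota to the platoons in cyclic order, giving quotas $q_g(j)$. A platoon with $K_g$ active members selects the first $\min(K_g,q_g(j))$ of them. The total $Y_j$ increases by $0$ or $1$ with each unit of $j$. Its mean $h(j)$ under $\mathbb P_p$ is concave, and $h(nG)=pnG$.

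Write $Y_j=j-\sum_g\xi_g$, where $\xi_g=(q_g(j)-K_g)_+$. Suppose that all quotas are at most $\rho n+C$. Under $\mathbb P_p$, Chernoff's bound gives $\mathbb P(\xi_g>0)\le Ce^{-nD(\rho)}$, so $\sum_g\mathbb E\xi_g^2\le V:=Cn\Lambda$. The $\xi_g$ are independent integers in $[0,n]$. Expanding the moments and applying Hoeffding's inequality gives
$$\mathbb E(j-Y_j)^2\le C(V+V^2),\qquad \mathbb E(Y_j-h(j))^4\le C(V^2+n^2V), \tag{7}$$
$$\mathbb P(|Y_j-h(j)|\ge z)\le Ce^{-cz^2/(Gn^2)}. \tag{8}$$

These bounds also hold under complete knowledge, with the same $h$. To see this, split the platoons into two groups, each covering at most $2N/3$ drivers. Relative to $\mathbb P_p$, the types in a group $S$ have density
$$\frac{\mathbb P\big(\mathrm{Bin}(N-|S|,p)=K-\sum_{i\in S}\theta_i\big)}{\mathbb P(\mathrm{Bin}(N,p)=K)}\le C .$$
Apply the independent bounds to each group and combine them.

**The case $\Lambda<1$.** Here $M=1$ and $n=O(\log^2N)$. Take $j=R'$. The quotas are at most $R'/G+1\le\rho n+C$, and the first bound in (7) gives (6).

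**The case $\Lambda\ge1$.** Here $n=O(\log N)$. Let $j_0$ be the least index with $h(j_0)\ge R'$; note that $j_0\ge R'$. Put $\kappa=\min(\rho,p-\rho)/3$ and $H=\lfloor\kappa G\rfloor$. Every index $j\le j_0+H$ satisfies
$$h(j)\le R'+1+H\le h(nG)-\kappa N .$$
So the window $[j_0-H,j_0+H]$ lies in $[0,nG]$, and by concavity the increments of $h$ there are at least $\kappa$.

The quotas in the window are at most $\rho n+C$. This is trivial for bounded $n$. For large $n$, the common quota $\lceil R'/G\rceil+1$ leaves an expected shortfall of at most $Cne^{-nD(\rho)}\le1$ per platoon, so $j_0\le R'+2G$. Thus (7) and (8) apply throughout the window.

Let $j^*$ be the least index in the window with $Y_{j^*}\ge R'$, or the right endpoint if there is none. Then $Y_{j^*}=R'$ unless $Y_{j_0-H}\ge R'$ or $Y_{j_0+H}<R'$. By (8), this exception has probability at most $N^{-4}$.

For an integer $u\ge1$, the event $|j^*-j_0|>u$ requires $u<H$, and also $Y_{j_0+u}<R'$ or $Y_{j_0-u-1}\ge R'$. Either is a deviation of at least $\kappa u$ from $h$. By the fourth-moment bound in (7), there is a $w=Cn\sqrt\Lambda\ge1$ with
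$$\mathbb P(|j^*-j_0|>u)\le(w/u)^4\qquad\text{for all real }u>0. \tag{9}$$

**The broadcast.** The codebook contains $j_0$. For each $\ell\ge0$, it also contains the midpoints of $\lfloor M2^{-\ell/2}/4\rfloor$ equal parts of the interval $[j_0-2^\ell w,\,j_0+2^\ell w]$. This makes at most $M$ points.

Every point of the $\ell$th interval is within $8\cdot2^{3\ell/2}w/M$ of the codebook. By (9), that interval is the first to contain $j^*$ with probability at most $2^{4-4\ell}$. Summing over $\ell$, the mean squared distance from $j^*$ to the codebook is at most $Cw^2/M^2$. Rounding the codewords to the nearest integers in $[0,nG]$ at most doubles each distance to the integer $j^*$.

The operator broadcasts the codeword $j$ nearest to $j^*$, and the platoons use the quotas $q_g(j)$. Since $|Y_j-Y_{j^*}|\le|j-j^*|$,
$$\mathbb E(Y_j-R')^2\le Cw^2/M^2+N^{-2}.$$
As $\Lambda\ge1$ and $M\le N$, this proves (6). ∎
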